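# Fast Localization of Structural Breaks in Sparse Gaussian VAR Models Without Stability, and the Minimax Rate for One Lag

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Guarantees for locating breaks in high-dimensional vector autoregressions (VAR) usually require every regime to be stable. We remove this requirement for Gaussian VAR models whose transition matrices have bounded operator norm and involve at most $d$ of the $p$ coordinates in each regime. The jump size $\kappa\le1$ is measured through the precision coefficients of the process. Up to a constant, it dominates the Frobenius jump (capped at one) for all models with one lag, including explosive ones, and for any fixed number of lags when the regimes are uniformly at most integrated of order one. Suppose that the $m_0$ breaks in a series of length $n$ are separated by a large multiple of $d^2\log^2(np)/\kappa^2$. We show that a randomized block search, tuned with bounds on these quantities, finds their number and locates all of them with error $O_p(d+\kappa^{-2}\log(2m_0))$. For one lag this rate is minimax. The term $d$ is a price of instability, since it disappears under bounded second moments and a somewhat larger spacing. The search solves only convex programs. For fixed dimension and jump size, with spacing proportional to $n$, it reads $O(\log^3n)$ time points.

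**KEYWORDS:** Block segmentation; Explosive roots; High-dimensional time series; Minimax rate; Structural breaks

## 1. Introduction

Piecewise VAR models describe many interacting series whose dynamics change at a few unknown times. Their theory typically treats each regime as stationary. This excludes stochastic trends, cointegration and explosive episodes, although the start or end of such behavior is often the event one wants to date.

For stable sparse VAR models, Safikhani and Shojaie (2022) combined a fused lasso with screening. Wang et al. (2019) used dynamic programming and a group lasso refinement. With $d_n^\star$ nonzero coefficients and Frobenius jump $\nu$, their error is of order $d_n^\star\log(n\vee p)/\nu^2$. Safikhani, Bai, and Michailidis (2021), henceforth SBM, proposed a block segmentation scheme (BSS). Their main result, Theorem 3, gives error $O(d_n^\star\log p)$ for jumps bounded away from zero, at a cost that approaches $\sqrt n$ in the best case. Cho et al. (2022) added latent factors, and Sun, Karmakar, and Michailidis (2026) treated mean shifts, both with stable dynamics. For regression with stationary covariates and boundedly many breaks, Xu et al. (2024) obtained the dimension-free error $O_p(\nu^{-2})$.

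Related work includes breaks in cointegrating regressions (Schweikert 2020) and online detection in linear dynamical systems (Xin, Chiu, and Sundaram 2023). We know of no localization rate for high-dimensional VAR models that is uniform over the roots. One obstacle is that least squares can be inconsistent even without breaks, for example when the transition matrix is $1.1I_2$ (Sarkar and Rakhlin 2019).

This article improves Theorem 3 of SBM in three respects, under the Gaussian, norm, sparsity and spacing conditions of Section 4.

1. **Stability is not assumed.** With one lag the roots are unrestricted. With several lags the same is true for the jump size $\kappa$ defined in Section 2, which controls the Frobenius jump for uniformly stable or $I(1)$ regimes.
2. **The rate is smaller, and minimax for one lag.** For spacing at least a large multiple of $d^2\log^2(np)/\kappa^2$, where $d\le2d_n^\star$, the error is of order $d+\kappa^{-2}\log(2m_0)$. A new lower bound shows that errors free of $d$ are impossible once explosive regimes are allowed.
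3. **Fewer data are read.** For fixed dimension, jump size and number of breaks, and minimum spacing $\Delta_n$, the search reads $n/\Delta_n$ time points up to logarithmic factors. The assumptions of BSS imply a cost of at least order $n/\sqrt{\Delta_n}$.

Several ingredients are borrowed. Conditioning a Markov process on its neighbors in time goes back to Ogawara (1951) and Hannan (1955), and Dufour and Torrès (2000) used it for exact inference in nonstationary autoregressions. Predicting artificially added noise is the idea of denoising score matching (Vincent 2011). We also use the lasso witness argument of Wainwright (2009) and the closest-pair test between convex sets (Goldenshluger, Juditsky, and Nemirovski 2015). Blocking follows SBM, and coarse-to-fine searches appear in Lu, Banerjee, and Michailidis (2017) and Kovács et al. (2020).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the upper and lower bounds and discusses cost. Technical lemmas are in Appendix A and the main proofs in Appendix B.

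## 2. Model Formulation

Let $1=t_0<t_1<\dots<t_{m_0+1}=n+1$. In segment $j$, that is for $t_{j-1}\le t<t_j$, the observations satisfy

$$y_t=\Phi^{(1,j)}y_{t-1}+\dots+\Phi^{(q,j)}y_{t-q}+\sigma\varepsilon_t. \tag{1}$$

The $\varepsilon_t$ are independent $N(0,I_p)$, the scale $\sigma$ is unknown, and $y_0,\dots,y_{1-q}$ are arbitrary fixed vectors. Our upper bounds also hold if independent stationary VAR processes are concatenated, as in Wang et al. (2019); see the proof of Lemma 1.

A coordinate is *active* in segment $j$ if its row or column in some $\Phi^{(l,j)}$ is nonzero. Let $V_j$ be the set of active coordinates. If $\Phi^{(\cdot,j)}=(\Phi^{(1,j)},\dots,\Phi^{(q,j)})$ has at most $d_n^\star$ nonzero entries, as in SBM, then $|V_j|\le2d_n^\star$.

Write $A_j(z)=I-\sum_l\Phi^{(l,j)}z^l=\sum_{l=0}^qA_{j,l}z^l$, with $A_{j,l}=0$ for other $l$. Define the precision coefficients and jump sizes by

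$$Q_{j,h}=\sigma^{-2}\sum_lA_{j,l+h}'A_{j,l},\qquad Q_j=(Q_{j,-q},\dots,Q_{j,q}),\qquad \kappa_j=\min\{1,\|Q_{j+1}-Q_j\|_F\}.$$

For a stable regime, the $Q_{j,h}$ are proportional to the Fourier coefficients of the inverse spectral density. They remain well defined for every regime.

*Notation:* Let $\Delta_n=\min_j(t_j-t_{j-1})$ and $\kappa=\min_j\kappa_j$, with $\kappa=1$ if $m_0=0$. Fix $\delta\in(0,1/2]$, and put $L=\log(np/\delta)$ and $g=4q+1$. For a matrix, $\|\cdot\|$ is the operator norm and $\varsigma(\cdot)$ the least singular value. The matrix $X_S$ consists of the columns of $X$ indexed by $S$. Positive constants $c,C,c_0,C_0,\dots$ depend only on $q$ and the bound $M$ in Assumption B1.

## 3. A Two-Sided Block Search Algorithm

The inputs are an integer $N$, a block size $b_n=g2^R\ge gN$ with $R$ an integer, a bound $d$ on the $|V_j|$, and tuning parameters $\lambda,\eta$. Put $s=(2q+1)(d+1)$.

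For $0\le\ell\le R$, the *cells of level* $\ell$ are the intervals $\{(k-1)g2^\ell+1,\dots,kg2^\ell\}$ contained in $\{1,\dots,n\}$. The cells of level $R$ are the *blocks* $B_1,B_2,\dots$.

A cell of level $\ell$ has *sample size* $w=\min(2^\ell,N)$. Its *window* $W$ consists of its first $(2q+1)w+2q\le gw$ points. Removing $q$ points from each end leaves the interior $W^\circ$. Split $W^\circ$ into $w$ consecutive groups of $2q+1$ points, with midpoints $\tau_1,\dots,\tau_w$.

For each cell, draw fresh independent $\xi_1,\dots,\xi_w\sim N(0,I_p)$ and form

$$x_r=\big(y_{\tau_r-q}',\dots,y_{\tau_r-1}',\ (y_{\tau_r}+\xi_r)',\ y_{\tau_r+1}',\dots,y_{\tau_r+q}'\big)'.$$

Let $X$ and $\Xi$ have rows $x_r'$ and $\xi_r'$. If $W$ lies in segment $j$, Lemma 1 shows that

$$\Xi=X\Theta_j'+E,\qquad \Theta_j=(I+Q_{j,0})^{-1}Q_j, \tag{2}$$

where $E$ is Gaussian and *independent of the whole matrix* $X$, whatever the roots. Write $\theta_{j,i}$ for row $i$ of $\Theta_j$, viewed as a vector, and $\Xi_i$ for column $i$ of $\Xi$.

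**Block screening step.** For each block $B_k$ and each $i\le p$, compute

$$\widehat\theta_i^{(k)}\in\operatorname*{argmin}_\theta\ \frac1{2N}\|\Xi_i-X\theta\|_2^2+\lambda\|\theta\|_1. \tag{3}$$

Flag $k$ if $\max_i\|\widehat\theta_i^{(k)}-\widehat\theta_i^{(k+1)}\|_2>2\eta$. Let $\widehat m$ be the number of maximal runs of consecutive flagged indices, and let $k_j$ be the first index of run $j$.

**Local labeling step.** For $k=k_j$, define

$$\mathcal K=\{h:\|h\|_2\le\eta,\ \|h\|_1\le\sqrt s\,\eta\},\qquad \mathcal C_i^-=\widehat\theta_i^{(k-1)}+\mathcal K,\qquad \mathcal C_i^+=\widehat\theta_i^{(k+2)}+\mathcal K.$$

If one of these blocks does not exist, set $\widehat t_j$ arbitrarily. Otherwise, consider a cell inside $B_k\cup B_{k+1}$ with matrices $(X,\Xi)$. Let $(a_i^-,a_i^+)$ be a closest pair of points of $X\mathcal C_i^-$ and $X\mathcal C_i^+$, chosen without using $\Xi$. Label the cell *left* if

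$$\sum_i\|\Xi_i-a_i^-\|_2^2\le\sum_i\|\Xi_i-a_i^+\|_2^2, \tag{4}$$

and *right* otherwise.

**Bisection step.** Start from $B_{k_j}\cup B_{k_j+1}$. Split the current two cells into four consecutive cells $J_1,\dots,J_4$ of the next lower level, and label $J_2$ and $J_3$.

- If $J_2$ is right, keep $J_1\cup J_2$.
- If both are left, keep $J_3\cup J_4$.
- Otherwise, keep $J_2\cup J_3$.

Continue down to level $0$, and let $\widehat t_j$ be the first point of the last interval kept.

**Remark 1.** In an explosive regime, a tiny error in the coefficients can produce an enormous residual. For this reason, (4) is built from two sets that contain the true coefficients with high probability, instead of two point estimates.

## 4. Consistency and Optimality of the Estimator

We use the following assumptions.

**B1.** For some $M\ge1$, we have $M^{-1}\le\sigma\le M$ and $\|\Phi^{(l,j)}\|\le M$ for all $l,j$.

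**B2.** For some $1\le d\le p$, we have $|V_j|\le d$ for all $j$.

**B3.** We have $\kappa>0$, $N\ge C_0d^2L/\kappa^2$ and $gN\le b_n\le\Delta_n/4$, with $C_0$ sufficiently large. The tuning parameters are $\lambda=10M\sqrt{L/N}$ and $\eta=C_1\sqrt{dL/N}$, with $C_1$ as in Lemma 3.

Since $M$ may exceed one, B1 allows unit and explosive roots of any multiplicity. Assumption B2 allows dense interactions among the active coordinates. A block size satisfying B3 exists whenever $\Delta_n\ge8gN$, so B3 amounts to $\Delta_n\gtrsim d^2L/\kappa^2$.

We first relate $\kappa_j$ to the usual jump size.

**Proposition 1.** *Suppose B1 holds. Assume either (a) $q=1$, or (b) for $A=A_j$ and $A=A_{j+1}$, the matrix $A(z)$ is invertible for $|z|<1$ and*

$$\sup_{|z|<1}\|(1-z)A(z)^{-1}\|\le M. \tag{5}$$

*Then $\|Q_{j+1}-Q_j\|_F\ge c\,\|\Phi^{(\cdot,j+1)}-\Phi^{(\cdot,j)}\|_F$.*

With a suitable $M$, condition (5) holds for stable regimes with bounded spectral density, random walks, and cointegrated $I(1)$ systems. Some condition is needed when $q\ge2$, since the explosive scalar polynomials $1\pm\frac32z-z^2$ have the same $Q$. Our theorems say nothing about a break between those two regimes.

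The first theorem concerns the screening step.

**Theorem 1.** *Suppose B1–B3 hold. With probability at least $1-\delta/4$, we have $\widehat m=m_0$ and $t_j\in B_{k_j}\cup B_{k_j+1}$ for every $j$.*

Our main upper bound describes the output of the bisection.

**Theorem 2.** *Suppose B1–B3 hold. With probability at least $1-\delta$, we have $\widehat m=m_0$ and, for every $1\le j\le m_0$,*

$$|\widehat t_j-t_j|\le C\left\{d+\frac{\log(m_0/\delta)}{\kappa_j^2}+\frac{d^3L^2}{N\kappa_j^2}\right\}. \tag{6}$$

*(a) In particular, if also $N\ge d^2L^2/\kappa^2$, then*

$$|\widehat t_j-t_j|\le C\{d+\kappa_j^{-2}\log(m_0/\delta)\}.$$

*(b) If $\max_{t,i}\mathbb Ey_{t,i}^2\le M^2$ and $N\ge C_0d^3L^2/\kappa^2$, the right side of (6) can be replaced by $C\kappa_j^{-2}\log(m_0/\delta)$.*

Both terms in part (a) are necessary. Let $\mathcal P(d,m,\Delta,\nu)$ consist of the models (1) with $q=1$, $\sigma=1$ and $y_0=0$ such that:

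- $m_0\le m$ and $\Delta_n\ge\Delta$;
- every jump of the transition matrix has Frobenius norm at least $\nu$;
- every transition matrix has operator norm at most $5$, at most $d$ active coordinates, and at most $d$ nonzero entries.

Define $\mathrm{err}=\max_j|\widehat t_j-t_j|$ if $\widehat m=m_0$, and $\mathrm{err}=\infty$ otherwise.

**Theorem 3.** *Let $0<\nu\le1$, $2\le d\le p$ and $m\ge2$. Let $\Delta\ge d+\nu^{-2}\log m$ be an integer, and let $n\ge8m\Delta$. There is an absolute constant $c>0$ such that every estimator, possibly randomized and using all the data, satisfies*

$$\sup_{\mathcal P(d,m,\Delta,\nu)}\mathbb P\big\{\mathrm{err}\ge c\,(d+\nu^{-2}\log m)\big\}\ge\tfrac14.$$

In this class $Q_{j,-1}=-\Phi^{(1,j)}$, so $\kappa\ge\nu$. If also $\Delta\ge Cd^2\log^2(np)/\nu^2$, Theorems 2(a) and 3 show that the minimax localization rate is

$$d+\nu^{-2}\log m.$$

**Remark 2.** We read Assumption A1 of SBM as in Basu and Michailidis (2015): the regimes are stable, with spectral densities uniformly bounded above and below. For fixed $\sigma$ this implies B1 and (5). Their A3 and Proposition 1 then bound $\kappa$ away from zero, and their A3–A4 force $\Delta_n\gg d_n^{\star12}\log p$.

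Suppose $\log n=O(\log p)$, and take $\delta=1/p$. Under their assumptions we may take $N$ to be a large multiple of $d^3\log p$. Then (6) gives $O(d_n^\star+\log p)$ in place of $O(d_n^\star\log p)$. Under the spacing of part (a), $\log p$ leaves the bound altogether. When $\log n\gg\log p$, B3 contains a factor $\log n$ that their stated assumptions do not.

**Remark 3.** Wang et al. (2019, Theorem 2) assume stability, bounded $\nu$, and $\Delta_n\nu^2\gtrsim m_0d_n^{\star2}\log^{1+\xi}(n\vee p)$ for some $\xi>0$. Assumption B3 has no factor $m_0$. Under B3 alone, the last term in (6) is at most $dL$. With $\delta=1/(n\vee p)$, our bound is therefore at most of order $(d_n^\star+\nu^{-2})\log(n\vee p)$, compared with their $d_n^\star\nu^{-2}\log(n\vee p)$.

### 4.1. Computational Complexity Considerations

The algorithm processes at most $n/b_n+2\widehat mR$ windows. Each requires $p$ convex programs with $O(p)$ variables and at most $N$ data rows. We assume exact real arithmetic and exact solutions of these programs. When $\widehat m=m_0$, the number of time points read is at most

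$$gN\,(n/b_n+2m_0\log_2n).$$

Hold $p$, $m_0$ and the jump size fixed, as SBM do in their complexity analysis. Take $\delta=1/n$, $N\asymp\log^2n$ and $b_n\asymp\Delta_n$, assuming that $\Delta_n$ is known up to a constant and is large enough for B3. The count becomes $O\{(n/\Delta_n+\log n)\log^2n\}$.

For BSS, Assumptions A3–A4 force a block size $o(\sqrt{\Delta_n})$, so its first step costs at least order $n/\sqrt{\Delta_n}$. When $\Delta_n\asymp n$, the comparison is $\log^3n$ against $\sqrt n$.

## 5. Concluding Remarks

Breaks in sparse Gaussian VAR models can be located quickly without stability. For one lag and well-separated breaks, the worst-case price is an additive error of order $d$.

We do not claim that the spacing condition, which is quadratic in $d$, is optimal. The lower bound uses explosive roots, so it leaves open whether unit roots alone force the term $d$. For $q\ge2$ outside (5), we have no general guarantee in terms of the Frobenius jump. The exact regression (2) relies on Gaussian noise, and we have not studied the procedure numerically.

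## Appendix A: Technical Lemmas

We use three standard facts.

- **(F1)** If $Z\sim N(0,I_a)$, then $\mathbb P(\|Z\|_2\ge\sqrt a+x)\le e^{-x^2/2}$ for $x\ge0$.
- **(F2)** If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then $\mathbb P\{\varsigma(G)\le\sqrt a-\sqrt b-x\}\le e^{-x^2/2}$ for $x\ge0$ (Davidson and Szarek 2001, Theorem II.13).
- **(F3)** Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson 1955).

For a set $U$ of coordinates, let $S(U)$ be the corresponding $(2q+1)|U|$ columns of $X$. For the window $W$ of a cell, let $\mathcal F_W$ be generated by $\{y_t:t\notin W^\circ\}$ and the auxiliary vectors of all other cells. Put $K=M(1+qM)$ and $c_0=1/(2K)$. Note that B3 gives $n\ge4g\ge20$.

**Lemma 1.** *Suppose B1 holds and $W$ lies in segment $j$. Conditionally on $\mathcal F_W$, the following hold.*

*(i) Equation (2) holds with $E$ independent of $X$. The rows of $E$ are independent $N(0,(I+Q_{j,0})^{-1})$, and this covariance is at most $I$.*

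*(ii) If $U\supseteq V_j$, each column of $X$ outside $S(U)$ is independent of $(X_{S(U)},\Xi_U)$ and has law $N(0,vI_w)$ for some $v\le2M^2$.*

*(iii) The matrix $X$ has the law of $H+K^{-1}G$, where $G$ is standard Gaussian and independent of $H$. For a fixed column set $S$ with $16|S|\le w$,*

$$\mathbb P\{\varsigma(X_S)<c_0\sqrt w\}\le e^{-w/50}.$$

*Proof.* The factors of the joint density that involve $y_{W^\circ}$ multiply to a constant times

$$\exp\Big\{-\frac1{2\sigma^2}\sum_{t=\min W^\circ}^{\max W}\Big\|\sum_{l=0}^qA_{j,l}y_{t-l}\Big\|_2^2\Big\}. \tag{7}$$

All times in (7) belong to $W$, so the same formula holds for concatenated stationary segments.

(i) No summand in (7) contains two midpoints. Given all observations other than those at the midpoints, the $y_{\tau_r}$ are therefore independent. Their densities are proportional to $\exp(-\frac12y'Q_{j,0}y-y'v_r)$, where $v_r=\sum_{h\ne0}Q_{j,h}y_{\tau_r+h}$.

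Condition also on $z_r=y_{\tau_r}+\xi_r$ for all $r$. The $\xi_r$ are then independent, with densities proportional to

$$\exp\{-\tfrac12\xi'(I+Q_{j,0})\xi+\xi'(Q_{j,0}z_r+v_r)\}.$$

Since $Q_{j,0}z_r+v_r=Q_jx_r$, part (i) follows.

(ii) The density (7) factors over the inactive coordinates, which are independent $N(0,\sigma^2)$ on $W^\circ$. Adding $\xi_r$ raises a variance by at most one.

(iii) In (7), the linear map applied to $y_{W^\circ}$ has norm at most $1+qM$. Hence $y_{W^\circ}$ is conditionally Gaussian with covariance at least $K^{-2}I$. The entries of $X$ are distinct entries of $y_{W^\circ}$, some with independent noise added, so their covariance has the same lower bound. This gives the decomposition.

Given $H$, choose a matrix $P$ with $w-|S|$ orthonormal rows and $PH_S=0$. Then $\varsigma(H_S+K^{-1}G_S)\ge K^{-1}\varsigma(PG_S)$, and $PG_S$ is standard Gaussian. Apply (F2) with $x=\sqrt w/5$, noting that $\sqrt{15/16}-1/4-1/5>1/2$. ∎

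**Lemma 2.** *Under B1, $\theta_{j,i}$ is supported on $S(V_j\cup\{i\})$, and $\theta_{j,i}=\theta_{j+1,i}$ for $i\notin V_j\cup V_{j+1}$. Moreover, $\|\Theta_j-\Theta_{j+1}\|_F\ge c\kappa_j$.*

*Proof.* Each $Q_{j,h}$ is block diagonal with respect to $(V_j,V_j^c)$. Its second block is $\sigma^{-2}I$ for $h=0$ and zero otherwise. This gives the first two claims.

Put $P_j=I+Q_{j,0}$. The central block of $\Theta_j$ is $I-P_j^{-1}$, and $\|P_j\|$ and $\|\Theta_j\|$ are at most $C$. The last claim follows from the identities

$$P_j-P_{j+1}=P_j(P_{j+1}^{-1}-P_j^{-1})P_{j+1},$$

$$Q_j-Q_{j+1}=P_j(\Theta_j-\Theta_{j+1})+(P_j-P_{j+1})\Theta_{j+1}.\qquad∎$$

**Lemma 3.** *There is a constant $C_1$ such that, under B1–B3, the following event $\mathcal E$ has probability at least $1-\delta/4$: whenever the window of a block $B_k$ lies in a segment $j$, we have $\widehat\theta_i^{(k)}-\theta_{j,i}\in\mathcal K$ for all $i$.*

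*Proof.* Fix $k$ and $i$. Put $S=S(V_j\cup\{i\})$, so that $|S|\le s\le N/16$. Let $\bar\theta$ minimize (3) over vectors supported on $S$, and let $r=\Xi_i-X\bar\theta$. Comparison with $\theta=0$ gives $\|r\|_2\le\|\Xi_i\|_2$.

Let $P_S$ be the projection onto the column space of $X_S$. Consider the four events

$$\varsigma(X_S)\ge c_0\sqrt N,\qquad \|\Xi_i\|_2<2\sqrt N,$$

$$\|P_SE_i\|_2\le\sqrt s+\sqrt{8L},\qquad \|X_{S^c}'r\|_\infty\le5M\sqrt L\,\|r\|_2.$$

By Lemma 1 and (F1), each of the first three fails with probability at most $e^{-4L}$ once $N\ge200L$. The residual $r$ is a function of $(X_S,\Xi_i)$. By Lemma 1(ii), the fourth event therefore fails with probability at most $2(2q+1)pe^{-6L}\le e^{-4L}$.

On all four events, $\|X_{S^c}'r\|_\infty<N\lambda$. Thus $\bar\theta$ satisfies the optimality conditions of the unrestricted problem. All lasso solutions have the same residual, so all are supported on $S$. They equal $\bar\theta$ because $X_S$ has full column rank.

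For some $u$ with $\|u\|_\infty\le1$, the optimality conditions and (2) give

$$(\bar\theta-\theta_{j,i})_S=(X_S'X_S)^{-1}(X_S'E_i-N\lambda u).$$

Hence

$$\|\bar\theta-\theta_{j,i}\|_2\le\frac{\sqrt s+\sqrt{8L}}{c_0\sqrt N}+\frac{\lambda\sqrt s}{c_0^2}\le C_1\sqrt{dL/N}=\eta.$$

The $\ell_1$ bound follows because the difference has at most $s$ nonzero entries. A union bound over at most $np$ pairs $(k,i)$ gives failure probability at most $4npe^{-4L}\le\delta/4$. ∎

By B3,

$$\sqrt d\,\eta\le C_1\kappa/\sqrt{C_0}, \tag{8}$$

which is an arbitrarily small multiple of $\kappa$ when $C_0$ is large.

**Lemma 4.** *Suppose B1–B3 hold. Fix $k$ such that $B_{k-1}$ lies in segment $j$ and $B_{k+2}$ in segment $j+1$, and build the sets $\mathcal C_i^\pm$ from these blocks. Fix a cell in $B_k\cup B_{k+1}$, of sample size $w$, that lies in one of the two segments. Assume either*

$$w\ge C_2\{d+d^3L^2/(N\kappa_j^2)\} \tag{9}$$

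*with $C_2$ sufficiently large, or the conditions of Theorem 2(b). Then*

$$\mathbb P(\mathcal E\text{ holds and the cell is mislabeled})\le2e^{-cw\kappa_j^2}+e^{-4L}.$$

*The constants $c$ and $C_2$ do not change when $C_0$ is increased.*

*Proof.* Let $\mathcal E'\supseteq\mathcal E$ be the event that $\theta_{j,i}\in\mathcal C_i^-$ and $\theta_{j+1,i}\in\mathcal C_i^+$ for all $i$. This event and the sets $\mathcal C_i^\pm$ are $\mathcal F_W$-measurable. We work on $\mathcal E'$. Put $\rho_i=\|a_i^--a_i^+\|_2$ and $\rho^2=\sum_i\rho_i^2$.

*Step 1: the error given the design.* Suppose the cell lies in segment $j$; the other case is symmetric. Rule (4) says "left" exactly when

$$Z=\sum_i\big\langle a_i^--a_i^+,\ \Xi_i-(a_i^-+a_i^+)/2\big\rangle\ge0.$$

The point $a_i^-$ is the projection of $a_i^+$ onto the convex set $X\mathcal C_i^-$, which contains $X\theta_{j,i}$. Therefore $\langle a_i^--a_i^+,X\theta_{j,i}-a_i^-\rangle\ge0$.

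By Lemma 1(i), given $\mathcal F_W$ and $X$, the variable $Z$ is Gaussian with mean at least $\rho^2/2$ and variance at most $\rho^2$. The conditional error probability is thus at most $e^{-\rho^2/8}$. Since $\kappa_j\le1$, it suffices to show that $\rho\ge c\sqrt w\,\kappa_j$ outside an event of probability $e^{-w/50}+e^{-4L}$.

Put $U=V_j\cup V_{j+1}$, $S=S(U)$ and $D=\Theta_j-\Theta_{j+1}$. By Lemma 2, the rows $D_i$ are supported on $S$ and vanish for $i\notin U$. For each $i$,

$$\rho_i=\|X(D_i+h_i)\|_2\quad\text{for some }h_i\text{ with }\|h_i\|_2\le4\eta,\ \ \|h_i\|_1\le4\sqrt s\,\eta. \tag{10}$$

*Step 2: separation under (9).* Except with probability $e^{-w/50}$, we have $\varsigma:=\varsigma(X_S)\ge c_0\sqrt w$. For $i\in U$, set $\gamma_i=X_S(X_S'X_S)^{-1}(D_i)_S$. Then $X_S'\gamma_i=(D_i)_S$ and $\|\gamma_i\|_2\le\|D_i\|_2/\varsigma$.

The $\gamma_i$ depend only on $X_S$. By Lemma 1(ii), except with probability $2(2q+1)p^2e^{-6L}\le e^{-4L}$, they all satisfy $\|X_{S^c}'\gamma_i\|_\infty\le5M\sqrt L\,\|\gamma_i\|_2$. Consequently,

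$$\|\gamma_i\|_2\,\rho_i\ge\gamma_i'X(D_i+h_i)\ge\|D_i\|_2(\|D_i\|_2-4\eta)-20M\sqrt{sL}\,\eta\,\|\gamma_i\|_2.$$

If $\|D_i\|_2>4\eta$, division by $\|\gamma_i\|_2$ gives

$$\rho_i\ge\varsigma(\|D_i\|_2-4\eta)-20M\sqrt{sL}\,\eta.$$

Otherwise this inequality is trivial. Since $|U|\le2d$, the triangle inequality in $\mathbb R^U$ yields

$$\rho\ge\varsigma\big(\|D\|_F-4\sqrt{2d}\,\eta\big)-Cd^{3/2}L/\sqrt N.$$

By Lemma 2 and (8), the first term is at least $c\sqrt w\,\kappa_j$. By (9), the subtracted term is at most half of that.

*Step 3: separation under the conditions of Theorem 2(b).* For a standard Gaussian matrix $G$, the variable $Y=\|GD'\|_F^2/\|D\|_F^2$ is a convex combination of $\chi_w^2$ variables. Jensen's inequality gives $\mathbb Ee^{-3Y/2}\le2^{-w}$, so

$$\mathbb P(Y\le w/4)\le e^{3w/8}2^{-w}\le e^{-w/50}.$$

By Lemma 1(iii) and (F3), $\|XD'\|_F\ge c_0\sqrt w\,\|D\|_F$ except with this probability.

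Unconditionally, each entry of $X$ is Gaussian, with mean at most $M$ in absolute value and variance at most $2M^2$. So all entries are bounded by $6M\sqrt L$, except with probability $2npe^{-6L}\le e^{-4L}$. On that event $\|Xh_i\|_2\le6M\sqrt{wL}\,\|h_i\|_1$. Applying (10) to $i\in U$ gives

$$\rho\ge\sqrt w\,\big(c_0\|D\|_F-Cd^{3/2}L/\sqrt N\big)\ge c\sqrt w\,\kappa_j.\qquad∎$$

## Appendix B: Proofs of the Main Results

**Proof of Proposition 1.** Part (a) follows from $Q_{j,-1}=-\sigma^{-2}\Phi^{(1,j)}$.

For (b), write $A=A_j$, $B=A_{j+1}$ and $D=B-A=\sum_{l=1}^qD_lz^l$. Let $\|\cdot\|_{\mathbb T}$ denote the root mean square Frobenius norm on the unit circle. By Parseval's identity,

$$\epsilon:=\|B^*B-A^*A\|_{\mathbb T}=\sigma^2\|Q_{j+1}-Q_j\|_F.$$

We must show that $\|D\|_{\mathbb T}\le C\epsilon$.

By (5), the rational functions $F=(1-z)DA^{-1}$ and $G=(1-z)DB^{-1}$ have no poles in the closed disc. Both vanish at zero, and $F=D_1z+O(z^2)$. Since $B^*B-A^*A=B^*D+D^*A$, on the circle we have

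$$[(1-z)B^{-1}]^*(B^*B-A^*A)[(1-z)A^{-1}]=(1-z^{-1})F+(1-z)G^*.$$

The term $(1-z)G^*$ has no positive Fourier frequencies. The positive-frequency part of the right side is therefore $(1-z^{-1})F+D_1$, and its norm is at most $M^2\epsilon$. Multiplying it on the right by $A$ gives the polynomial

$$T(z)=D_1A(z)-(1-z)^2D(z)/z,$$

of degree at most $q+1$, with $\|T\|_{\mathbb T}\le C\epsilon$. In particular, $\|T(z)\|_F\le C\epsilon$ for $|z|\le1$.

Multiplication by $(1-z)^2$ is injective on scalar polynomials of degree less than $q$, and hence bounded below. Applying this entrywise gives $\|D\|_{\mathbb T}\le C(\epsilon+\|D_1\|_F)$.

At $z=1-x$ with $0<x<1$, we have $D_1=\{T(z)+x^2D(z)/z\}A(z)^{-1}$ and $\|A(z)^{-1}\|\le M/x$. Thus $\|D_1\|_F\le C\epsilon/x+Cx\|D\|_{\mathbb T}$. Taking $x$ to be a small constant and combining the two inequalities finishes the proof. ∎

**Proof of Theorem 1.** We work on $\mathcal E$. Let $B_{a_j}$ be the block containing $t_j$. Since $\Delta_n\ge4b_n$, the indices $a_j$ differ by at least four. Moreover, the blocks $a_j-2$ and $a_j-1$ exist and lie in segment $j$, while the blocks $a_j+1$ and $a_j+2$ exist and lie in segment $j+1$.

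If neither $B_k$ nor $B_{k+1}$ contains a break point, both lie in one segment, so $k$ is not flagged.

By Lemma 2 and (8), some row of $\Theta_j-\Theta_{j+1}$ has norm at least $c\kappa/\sqrt{2d}>6\eta$. The corresponding estimates from blocks $a_j-1$ and $a_j+1$ differ by more than $4\eta$. Hence at least one of $a_j-1$ and $a_j$ is flagged, whatever the estimate on block $a_j$ may be.

Each break therefore produces exactly one run, these runs are not adjacent, and $k_j\in\{a_j-1,a_j\}$. ∎

**Proof of Theorem 2.** If $m_0=0$, Theorem 1 suffices. Otherwise fix $j$. Let $w_j$ be $C_3$ times the expression in braces in (6). For part (b), let $w_j=C_3\kappa_j^{-2}\log(m_0/\delta)$ instead. Here $C_3\ge C_2$ is a large constant.

By B3, $w_j\le3C_3N/C_0\le N/2$ when $C_0$ is large. Let $\ell_j$ be the least integer with $2^{\ell_j}\ge w_j$. Then $0\le\ell_j\le R$.

A bisection step retains $t_j$ if every tested cell that does not contain $t_j$ is labeled correctly:

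- If $t_j\in J_1$, then $J_2$ is right, and $J_1$ is kept.
- If $t_j\in J_2$, then $J_3$ is right, and both possible outcomes contain $J_2$.
- If $t_j\in J_3$, then $J_2$ is left, and both possible outcomes contain $J_3$.
- If $t_j\in J_4$, then both cells are left, and $J_4$ is kept.

As long as $t_j$ is retained, the tested cells are within two positions of the cell containing it. On $\mathcal E$ there are two possible values of $k_j$. It therefore suffices to control at most eight *nonrandom* pairs of an index $k$ and a cell at each level $\ell_j\le\ell<R$.

Each of these cells has sample size at least $w_j$, so Lemma 4 applies. The probability that $\mathcal E$ holds and one of them is mislabeled is at most

$$8\sum_{\ell=\ell_j}^{R-1}\Big(2e^{-c\kappa_j^2\min(2^\ell,N)}+e^{-4L}\Big)\le32e^{-c\kappa_j^2w_j}+24ne^{-4L}\le\frac{\delta}{2m_0}.$$

Here we used $c\kappa^2N\ge4L$, $m_0\le n$, $n\ge20$, and the choice of $C_3$.

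Sum over $j$ and add $\mathbb P(\mathcal E^c)\le\delta/4$. With probability at least $1-\delta$, we have $\widehat m=m_0$ and each $t_j$ lies in the interval kept at level $\ell_j$. Later intervals are nested in this one, even if later labels are wrong. Hence $|\widehat t_j-t_j|\le2g2^{\ell_j}\le4gw_j$. This proves (6) and part (b). Part (a) follows from (6). ∎

**Proof of Theorem 3.** We prove the two terms separately. Constants here are absolute, and all coordinates not mentioned are white noise. We use Le Cam's bound: the two error probabilities of any test between laws $P$ and $P'$ sum to at least $1-\mathrm{TV}(P,P')$.

*Step 1: the term $\nu^{-2}\log m$.* Take a white noise coordinate $x_t$, and let $z_t=\phi_tx_{t-1}+\varepsilon_t^z$. Under $P_0$, the coefficient $\phi_t$ alternates between $0$ and $\nu$, switching at the times $2j\Delta$ for $j=1,\dots,m$. Under $P_j$, switch $j$ is delayed by

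$$h=\max\{1,\lfloor\log m/(8\nu^2)\rfloor\}\le\Delta.$$

All these models are in the class. Their break vectors are at mutual distance $h$, and $\mathrm{KL}(P_j,P_0)=h\nu^2/2$.

Suppose first that $\log m\ge8\nu^2$. Then each divergence is at most $(\log m)/16$. In this situation, Theorem 2.5 of Tsybakov (2009) bounds the worst-case probability of an error of at least $h/2$ from below by

$$\frac{\sqrt m}{1+\sqrt m}\Big(1-\frac18-\sqrt{\frac1{8\log m}}\Big)>\frac14.$$

Otherwise $h=1$. Pinsker's inequality gives $\mathrm{TV}(P_1,P_0)\le1/2$, and Le Cam's bound gives probability at least $1/4$. In both cases $h\ge\log m/(16\nu^2)$.

*Step 2: a construction for the term $d$.* Step 1 already covers $d$ below any absolute constant. We may therefore assume that $k=\lfloor d/3\rfloor-1$ is large. Note that $k\le\Delta\le n/16$.

The idea is to hide a break behind a burst of length $k$. The burst can be produced either by decaying modes just after an early break, or by growing modes just before a late one.

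Use scalar coordinates $a,x,z$ and vector coordinates $u,v\in\mathbb R^k$. Let $\Pi$ be the cyclic shift on $\mathbb R^k$, and put $f_h=\Pi^he_1$. Put $T=\lfloor n/2\rfloor$ and $t_1=T+1$. For $t\le T$, let $a_t=2a_{t-1}+\varepsilon_t^a$, with all other coordinates white. For $t>T$, let $a_t$ and $x_t$ be white, and let

$$u_t=2\Pi u_{t-1}+a_{t-1}e_1+\varepsilon_t^u,\qquad v_t=\tfrac12\Pi v_{t-1}+a_{t-1}e_1+\varepsilon_t^v,$$

$$z_t=\varepsilon_t^z+\begin{cases}\alpha'u_{t-1},&t_1\le t<t_2,\\ \nu x_{t-1}+\beta'v_{t-1},&t\ge t_2.\end{cases}$$

Let $I=\{\Delta,\dots,\Delta+k-1\}$. Draw $\omega_h\sim N(0,2^k)$ for $h\in I$, independently of each other and of the noise. Define two priors on the parameters:

- *Early:* $t_2=T+2+\Delta$, $\alpha=0$, and $\beta=\sum_{h\in I}2^{h-T}\omega_hf_h$.
- *Late:* $t_2=T+2+\Delta+k$, $\beta=0$, and $\alpha=\sum_{h\in I}2^{-h-T}\omega_hf_h$.

Each transition matrix has at most $3k+3\le d$ nonzero entries and at most $2k+3$ active coordinates. Both jumps are at least $\nu$, and all three segments have length at least $\Delta$.

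If $\|\alpha\|_2,\|\beta\|_2\le1$, the operator norms are at most $2+2\sqrt2<5$. By Markov's inequality, each prior therefore puts mass at most $k2^k4^{\Delta+k-T}\le Cn2^{-n/2}$ outside the class.

*Step 3: the two mixtures are close.* Put $\zeta=2^{-T}a_T$. It is centered Gaussian with variance in $[1/4,1/3]$. Write times as $t=T+2+h$. For $h\ge0$, the recursions give

$$u_{t-1}=2^{T+h}\zeta f_h+\widetilde u_h,\qquad v_{t-1}=2^{T-h}\zeta f_h+\widetilde v_h,$$

with $\mathbb E\|\widetilde u_h\|_2^2\le Ck4^h$ and $\mathbb E\|\widetilde v_h\|_2^2\le Ck$. Let $\bar h\in I$ be congruent to $h$ modulo $k$. Then

$$\beta'v_{t-1}=2^{\bar h-h}\zeta\omega_{\bar h}+\beta'\widetilde v_h\qquad(\text{early prior},\ h\ge\Delta),$$

$$\alpha'u_{t-1}=2^{h-\bar h}\zeta\omega_{\bar h}+\alpha'\widetilde u_h\qquad(\text{late prior},\ 0\le h<\Delta+k).$$

Under the late prior there is one further term, $\alpha'u_T$, at $h=-1$. For $h\notin I$, the powers of two in these two displays are $2^{-ik}$ with $i\ge1$, and each pair $(i,\bar h)$ occurs at most once.

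Under either prior, the contribution of $u$ and $v$ to $z_t$ is therefore $\zeta\omega_h\mathbf 1\{h\in I\}+r_t$, where

$$\mathbb E\sum_tr_t^2\le Ck2^k\sum_{i\ge1}4^{-ik}+Cnk^22^k4^{\Delta+k-T}\le Ck2^{-k}+Cn^32^{-n/2}. \tag{11}$$

The coordinates other than $z$ have the same law under both priors and are independent of $\omega$. Given those coordinates and $\omega$, the vector $(z_t)$ is Gaussian with identity covariance. Recall that $\mathrm{TV}\{N(\mu,I),N(\mu',I)\}\le\|\mu-\mu'\|_2/2$. Hence deleting the $r_t$ changes each mixture, in total variation, by at most the square root of (11).

After this deletion, integrate out $\omega$. Given the other coordinates, the $z_t$ are independent, and their laws under the two priors agree for $h\notin I$. On $I$, the two laws are

$$N\big(\nu\mathbf x,(1+2^k\zeta^2)I_k\big)\quad\text{and}\quad N\big(0,(1+2^k\zeta^2)I_k\big),$$

where $\mathbf x=(x_{T+1+h})_{h\in I}$. The total variation distance between the modified mixtures is thus at most

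$$\mathbb E\min\Big\{1,\frac{\|\mathbf x\|_2}{2^{k/2}|\zeta|}\Big\}\le\mathbb P(|\zeta|\le2^{-k/4})+\sqrt k\,2^{-k/4}\le C\sqrt k\,2^{-k/4}.$$

Since $n\ge16k$, all these bounds tend to zero uniformly as $k\to\infty$. For $k$ above an absolute constant, the original mixtures are within $1/4$ in total variation, and each prior puts mass at most $1/8$ outside the class.

The two values of $t_2$ differ by $k$. By Le Cam's bound, $\mathbb P(\mathrm{err}\ge k/2)\ge3/8$ under one of the mixtures. The supremum of this probability over the class is therefore at least $1/4$. Finally, $k\ge d/6$. Taking the larger of this bound and the bound of Step 1 proves the theorem. ∎

## References

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function Over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Basu, S., and Michailidis, G. (2015), "Regularized Estimation in Sparse High-Dimensional Time Series Models," *The Annals of Statistics*, 43, 1535–1567.

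Cho, H., Maeng, H., Eckley, I. A., and Fearnhead, P. (2022), "High-Dimensional Time Series Segmentation via Factor-Adjusted Vector Autoregressive Modelling," arXiv:2204.02724.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Dufour, J.-M., and Torrès, O. (2000), "Markovian Processes, Two-Sided Autoregressions and Finite-Sample Inference for Stationary and Nonstationary Autoregressive Processes," *Journal of Econometrics*, 99, 255–289.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015), "Hypothesis Testing by Convex Optimization," *Electronic Journal of Statistics*, 9, 1645–1712.

Hannan, E. J. (1955), "Exact Tests for Serial Correlation," *Biometrika*, 42, 133–142.

Kovács, S., Li, H., Haubner, L., Munk, A., and Bühlmann, P. (2020), "Optimistic Search: Change Point Estimation for Large-Scale Data via Adaptive Logarithmic Queries," arXiv:2010.10194.

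Lu, Z., Banerjee, M., and Michailidis, G. (2017), "Intelligent Sampling for Multiple Change-Points in Exceedingly Long Time Series With Rate Guarantees," arXiv preprint.

Ogawara, M. (1951), "A Note on the Test of Serial Correlation Coefficients," *The Annals of Mathematical Statistics*, 22, 115–118.

Safikhani, A., Bai, Y., and Michailidis, G. (2021), "Fast and Scalable Algorithm for Detection of Structural Breaks in Big VAR Models," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2021.1950005.

Safikhani, A., and Shojaie, A. (2022), "Joint Structural Break Detection and Parameter Estimation in High-Dimensional Nonstationary VAR Models," *Journal of the American Statistical Association*, 117, 251–264.

Sarkar, T., and Rakhlin, A. (2019), "Near Optimal Finite Time Identification of Arbitrary Linear Dynamical Systems," *International Conference on Machine Learning*; arXiv:1812.01251.

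Schweikert, K. (2020), "Oracle Efficient Estimation of Structural Breaks in Cointegrating Regressions," arXiv:2001.07949.

Sun, H., Karmakar, S., and Michailidis, G. (2026), "Localizing Mean Shifts in High-Dimensional Vector Autoregressive Models," arXiv:2611.16556.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vincent, P. (2011), "A Connection Between Score Matching and Denoising Autoencoders," *Neural Computation*, 23, 1661–1674.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Wang, D., Yu, Y., Rinaldo, A., and Willett, R. (2019), "Localizing Changes in High-Dimensional Vector Autoregressive Processes," arXiv:1909.06359.

Xin, L., Chiu, G., and Sundaram, S. (2023), "Online Change Points Detection for Linear Dynamical Systems With Finite Sample Guarantees," arXiv:2311.18769.

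Xu, H., Wang, D., Zhao, Z., and Yu, Y. (2024), "Change Point Inference in High-Dimensional Regression Models Under Temporal Dependence," *The Annals of Statistics*; arXiv:2207.12453.
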